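# The Optimal Local Rate of Second-Order Methods for Mini-Max Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local minimization of the maximum of $m$ functions with Lipschitz Hessians, when this maximum grows quadratically with the distance to its solution set. We do not assume convexity, linear independence, strict complementarity or an isolated solution. We give an active-set trust-region algorithm that evaluates the functions and their first two derivatives once per iteration. It requires bounds on the derivatives and on the growth constant, and a global minimizer of a cubic model. From a start close enough to the solution set it converges to a solution. Every step has order $3/2$, and all but at most $10m$ steps are quadratic, with constants that depend only on $m$ and the given bounds.

In two or more variables we prove a matching lower bound. In the worst case, every deterministic or randomized method using the same information is held to order $3/2$ for a number of steps proportional to $m$, and to order two afterwards. For strongly convex semi-infinite problems that depend continuously on the index, no such method can guarantee an order above $3/2$. The algorithm also applies to constrained problems whose exact penalty function has quadratic growth, and to systems of inequalities with a square-root error bound.

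*Mathematics subject classification:* 90C47, 90C30, 90C60, 65K05.

*Key words:* Mini-max problem, active set, trust region, quadratic growth, non-isolated solutions, evaluation complexity.

## 1. Introduction

Worst-case design, Chebyshev approximation and the solution of systems of inequalities all lead to the mini-max problem

$$\min_{x\in\mathbb R^n}\ \Psi(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad h(x)\le 0, \tag{1.1}$$

where $f_i:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. El-Sobky and Abotahoun [1] combine an active-set strategy with a trust region for this problem. They study global convergence without assuming that the active gradients are independent, and they give no rate. In this paper we ask how fast the problem can be solved locally when such regularity is absent.

We first treat the case without constraints and return to $h$ at the end of Section 3. Our structural assumption is quadratic growth,

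$$\Psi(x)\ge\Psi_*+\mu\operatorname{dist}(x,S)^2, \tag{1.2}$$

where $S$ is the solution set and $\Psi_*$ is the optimal value. For a study of this condition, see [2].

Earlier fast local methods fall into three groups. Methods in the first group replace every function by its quadratic Taylor model. Polak, Mayne and Higgins [3] obtained order $3/2$ in this way for strongly convex functions, allowing infinitely many of them. Anitescu [4] proved superlinear convergence to an isolated solution under quadratic growth and the Mangasarian–Fromovitz condition. Fukushima, Luo and Tseng [5] obtained a quadratic rate for a class of convex programs, with constants that depend on the individual problem.

Methods in the second group apply Newton's method to a stabilized or reduced optimality system [6, 7]. They dispense with constraint qualifications. However, they need a multiplier that satisfies a second-order sufficient condition, so the solution is again isolated.

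Methods in the third group allow non-isolated solutions. They converge quadratically under a Lipschitz error bound for the system being solved [8, 9]; see [10, 11] for rates under Hölder bounds. For $m=1$, condition (1.2) supplies a Lipschitz bound, and quadratic convergence is known [12, 13].

The implication fails already for $m=2$. The function $\Psi(a,b)=|a^2-b^4|$ satisfies (1.2), and $S$ consists of two tangent parabolas. At $(0,b)$ the Karush–Kuhn–Tucker residual is $O(|b|^3)$ for every multiplier in the unit simplex, while the distance to the stationary points is of order $b^2$. To our knowledge, the published methods do not give a quadratic rate for general solution sets under (1.2).

We determine the best possible rate. Suppose that the gradients, the Hessians and the Lipschitz constants of the Hessians are bounded by one, that $\mu\le1$ is known, and that $\operatorname{dist}(x_0,S)\le\varepsilon_0\le10^{-8}\mu^2$. Theorem 3.1 shows that our algorithm converges to some $x_*\in S$, and that

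$$\|x_{k+1}-x_*\|\le 3\cdot10^4\,m^{3/2}\mu^{-2}\,\|x_k-x_*\|^2$$

for all but at most $10m$ values of $k$. Neither the constant nor the starting radius depends on $n$, on the shape of $S$, or on how nearly degenerate the problem is.

Theorem 4.1 shows that a delay proportional to $m$ is unavoidable. Let $m,n\ge2$, $\mu\le1/20$, $0<\varepsilon\le\varepsilon_0$ and $\Lambda=\log\varepsilon/\log\varepsilon_0$. The worst-case number $N(\varepsilon)$ of evaluations needed to come within $\varepsilon$ of $S$ satisfies

$$\min\Big\{\log_{3/2}\Lambda,\ \log_2\Lambda+\frac m5\Big\}-C\ \le\ N(\varepsilon)\ \le\ \min\big\{\log_{3/2}\Lambda,\ \log_2\Lambda+15m\big\}+3, \tag{1.3}$$

where $C$ is an absolute constant. If $n\ge m/2$, the lower bound holds even for strongly convex functions. The same construction shows that the order $3/2$ of [3] is optimal for semi-infinite problems whose dependence on the index is only assumed continuous.

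These results are local, and they count evaluations rather than arithmetic operations. One subproblem of the algorithm can be nonconvex when the $f_i$ are. Remark 3.1 shows that this difficulty is inherent in the problem class.

Several ingredients come from earlier work. The cubic model is that of [14], in the composite form of [15]. Estimating the active set from an error estimate goes back to [16], and estimating the rank in this way appears in [7]. Adding equations that express a loss of rank is the idea of deflation [17]. Our count of exceptional scales is similar in spirit to [18]. The lower bound follows the information-based approach of [19]; see [20] for doubly logarithmic bounds in the smooth case. The main new steps are Lemmas 3.3 and 3.5 and the test problems of Section 4.

Throughout, $\|\cdot\|$ is the Euclidean or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The columns of $\nabla F$ are the gradients of the components of $F$. The coordinates of $x$ are written $x^{(l)}$.

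Section 2 describes the algorithm, and Section 3 analyzes its convergence. Section 4 constructs the worst-case problems. Section 5 gives concluding remarks.

## 2. Algorithm Outline

The algorithm works in a closed ball $\Omega$ centered at $x_0$. Each iteration has a predictor and a corrector, both computed from the derivatives at $x_k$.

### 2.1. Computing the predictor $s_k$

At iteration $k$ let

$$q_i(s)=f_i(x_k)+\nabla f_i(x_k)^Ts+\tfrac12s^T\nabla^2f_i(x_k)s .$$

The predictor $s_k$ is any global solution of

$$\min_s\ \max_i q_i(s)+\tfrac13\|s\|^3\quad\text{subject to}\quad x_k+s\in\Omega. \tag{2.1}$$

This problem is convex if the $f_i$ are convex. We set

$$y_k=x_k+s_k,\qquad e_k=\|s_k\|,\qquad z_k=\max_iq_i(s_k),\qquad \delta_k=2\sqrt{e_k^3/\mu}. \tag{2.2}$$

Here $e_k$ estimates the distance from $x_k$ to $S$, and $z_k$ estimates $\Psi_*$. The number $\delta_k$ is the trust-region radius for the corrector.

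### 2.2. Computing and testing the corrector $w_k$

The working active set is

$$I_k=\{i:\ q_i(s_k)\ge z_k-e_k\}.$$

Let $b_k$ be the vector with entries $q_i(s_k)-z_k$, $i\in I_k$. Let $J_k(w)$ be the matrix with columns $\nabla q_i(s_k+w)$, $i\in I_k$, and write $J_k=J_k(0)$.

Let $r_k$ be the number of singular values of $J_k$ that exceed $e_k$. Let $P_k$ be the orthogonal projector onto the orthogonal complement of the corresponding $r_k$ left singular vectors. Define $Q_k$ in the same way from the right singular vectors. Put

$$\varphi_k(w)=\Big(\|b_k+J_k^Tw\|^2+e_k^2\,\|P_kJ_k(w)Q_k\|_F^2\Big)^{1/2}.$$

The first term asks the nearly active functions to be active. The second asks their nearly dependent gradients to be dependent.

The corrector $w_k$ is any solution of

$$\min_w\ \varphi_k(w)^2\quad\text{subject to}\quad\|w\|\le\delta_k. \tag{2.3}$$

Since $J_k(w)$ is affine in $w$, this is an ordinary trust-region subproblem with a convex quadratic objective. The corrector is accepted if

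$$\varphi_k(w_k)\le40\,m\,\delta_k^2. \tag{2.4}$$

### 2.3. The main algorithm

**Algorithm 2.1.**

*Step 0.* Given $x_0$, $\Omega$ and $\mu$, set $k=0$.

*Step 1.* Evaluate all $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at $x_k$.

*Step 2.* Solve (2.1) and form the quantities (2.2). If $e_k=0$, stop.

*Step 3.* Form $I_k$, $P_k$ and $Q_k$, and solve (2.3).

*Step 4.* If (2.4) holds, set $x_{k+1}=y_k+w_k$. Otherwise set $x_{k+1}=y_k$.

*Step 5.* Increase $k$ by one and return to Step 1.

If the algorithm stops, we regard the remaining iterates as constant, with $e_k=\delta_k=0$.

## 3. Local Convergence Analysis

The analysis uses the following assumptions.

**Assumptions.**

$A_1$. Each $f_i$ is twice continuously differentiable near $\Omega$, and for $x,y\in\Omega$,
$$\|\nabla f_i(x)\|\le1,\qquad\|\nabla^2f_i(x)\|\le1,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\|x-y\|.$$

$A_2$. There are a closed set $S$, a number $\Psi_*$ and a constant $\mu\in(0,1]$ such that $\Psi=\Psi_*$ on $S\cap\Omega$ and (1.2) holds on $\Omega$.

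$A_3$. We have $\operatorname{dist}(x_0,S)\le\varepsilon_0$, where $0<\varepsilon_0\le10^{-8}\mu^2$, and the radius of $\Omega$ is at least $3\varepsilon_0$.

For functions with Lipschitz Hessians, $A_1$ is obtained by dividing all $f_i$ by one constant. We write $d(x)=\operatorname{dist}(x,S)$ and $d_k=d(x_k)$. By $A_1$, for $x_k,\,x_k+s\in\Omega$,

$$|f_i(x_k+s)-q_i(s)|\le\tfrac16\|s\|^3,\qquad\|\nabla f_i(x_k+s)-\nabla q_i(s)\|\le\tfrac12\|s\|^2. \tag{3.1}$$

The first two lemmas give convergence of order $3/2$, whichever correctors are accepted.

**Lemma 3.1.** *Assume $A_1$–$A_3$. If $\|x_k-x_0\|\le2\varepsilon_0$ and $d_k\le\varepsilon_0$, then*

$$0.9\,d_k\le e_k\le1.5\,d_k,\qquad d(y_k)\le\delta_k/2,\qquad|z_k-\Psi_*|\le e_k^3. \tag{3.2}$$

*Proof.* A point of $S$ nearest to $x_k$ lies in $\Omega$, so the step to it is feasible in (2.1). Comparing $s_k$ with this step and using (3.1), we get

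$$\Psi_*+\mu\,d(y_k)^2+\tfrac16e_k^3\le\Psi(y_k)+\tfrac16e_k^3\le z_k+\tfrac13e_k^3\le\Psi_*+\tfrac12d_k^3. \tag{3.3}$$

Hence $e_k^3\le3d_k^3$ and $d(y_k)\le d_k\sqrt{d_k/(2\mu)}\le0.1\,d_k$. It follows that $e_k\ge d_k-d(y_k)\ge0.9\,d_k$, and therefore $\frac12d_k^3\le e_k^3$. Substituting this in (3.3) gives the last two claims. $\square$

**Lemma 3.2.** *Assume $A_1$–$A_3$. The iterates converge to a point $x_*\in S\cap\Omega$. For every $k$, (3.2) holds, the ball of radius $10\delta_k$ about $y_k$ lies in $\Omega$, and*

$$d_{k+1}\le1.5\,\delta_k\le6\mu^{-1/2}d_k^{3/2}\le d_k^{5/4}\le d_k/100, \tag{3.4}$$

$$\delta_k\le10^{-3}e_k,\qquad 2e_{k+1}\le e_k^{5/4}, \tag{3.5}$$

$$d_k\le\|x_k-x_*\|\le2d_k. \tag{3.6}$$

*Proof.* Suppose that the hypotheses of Lemma 3.1 hold up to index $k$, as they do for $k=0$. Then $d_{k+1}\le d(y_k)+\delta_k\le1.5\,\delta_k$. The rest of (3.4) follows from $e_k\le1.5\,d_k$ and $d_k^{1/4}\le10^{-2}\sqrt\mu$.

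Also $\delta_k=2e_k\sqrt{e_k/\mu}\le10^{-3}e_k$. The predictor and the corrector therefore have total length at most $1.6\,d_k$. Since $1.6\sum_{j\ge0}100^{-j}<2$, both $y_k$ and $x_{k+1}$ lie within $2\varepsilon_0$ of $x_0$. This completes the induction. The claim about the ball follows from $10\delta_k\le\varepsilon_0$.

Summing the step lengths from index $k$ onward proves convergence and (3.6). The limit lies in $S$ because $d_k\to0$. Finally,

$$2e_{k+1}\le3d_{k+1}\le9\mu^{-1/2}e_k^{3/2}\le e_k^{5/4}.\qquad\square$$

The limit $x_*$ depends on the whole run. From now on we fix a run and measure degeneracy at its limit.

**Definition 3.1 (Separated Iteration).** Let $\gamma_i=\Psi_*-f_i(x_*)\ge0$, and let $I(t)=\{i:\gamma_i\le t\}$ for $t>0$. Let $\nu(t)$ be the largest dimension of a subspace of $\mathbb R^m$ whose vectors $\lambda$ vanish outside $I(t)$ and satisfy

$$\Big\|\sum_i\lambda_i\nabla f_i(x_*)\Big\|\le t\|\lambda\|.$$

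An iteration $k$ with $e_k>0$ is called *separated* if $I(e_k^3)=I(2e_k)$ and $\nu(e_k^3)=\nu(2e_k)$.

Consider the matrix with columns $\nabla f_i(x_*)$, $i\in I(t)$. By the Courant–Fischer theorem, exactly $|I(t)|-\nu(t)$ of its singular values exceed $t$. Thus, at a separated iteration, the interval $(e_k^3,2e_k]$ contains no $\gamma_i$ and no singular value of the matrix belonging to $I(e_k^3)$.

**Lemma 3.3.** *Assume $A_1$–$A_3$. At most $10m$ iterations with $e_k>0$ are not separated.*

*Proof.* Both $|I(t)|$ and $\nu(t)$ are nondecreasing in $t$. Their sum is an integer between $0$ and $2m$. If iteration $k$ is not separated, this sum increases by at least one between $t=e_k^3$ and $t=2e_k$.

Since $(5/4)^5>3$, inequality (3.5) gives $2e_{k+5}\le e_k^3$. The intervals $(e_k^3,2e_k]$ are therefore disjoint when $k$ runs through one residue class modulo $5$. Each class contains at most $2m$ iterations that are not separated. $\square$

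The next two lemmas concern a separated iteration $k$ that also satisfies

$$22\sqrt m\,\delta_k\le e_k. \tag{3.7}$$

We drop the index $k$ from $s,y,e,z,\delta,b,J,r,P,Q$ and $\varphi$. We put

$$F=(f_i)_{i\in I_k},\qquad w_*=x_*-y,\qquad\beta=m\delta^2/e=4me^2/\mu.$$

Note that $e^3\le\delta^2/4$ and $e^2\le\delta$. By (3.4) and (3.6),

$$\|x_{k+1}-x_*\|\le3\delta,\qquad\|w_*\|\le4\delta. \tag{3.8}$$

Assumption $A_1$ gives, for all $w$ and $w'$,

$$\|J(w)-J(w')\|_F\le\sqrt m\,\|w-w'\|. \tag{3.9}$$

If $\|w\|\le10\delta$, then $\|s+w\|\le1.01\,e$. For such $w$, (3.1) and (3.9) give

$$\|\nabla F(y+w)-J(w)\|_F\le\sqrt m\,e^2,\qquad\|\nabla F(y+w)-J\|_F\le\sqrt m\,(\|w\|+\delta). \tag{3.10}$$

**Lemma 3.4.** *Assume $A_1$–$A_3$. Let iteration $k$ be separated and satisfy (3.7). Then $I_k=I(e^3)$ and $\varphi(w_*)\le40m\delta^2$. Moreover, the corrector is accepted.*

*Proof.* By (3.1), (3.2) and (3.8), every $i$ satisfies

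$$|z-q_i(s)-\gamma_i|\le e^3+\tfrac16e^3+4\delta<e/2.$$

Each $\gamma_i$ is either at most $e^3$ or greater than $2e$. Hence $I_k=I(e^3)$.

For $i\in I_k$, the absolute value of the $i$th entry of $b+J^Tw_*$ is at most

$$\tfrac12\|w_*\|^2+|q_i(s+w_*)-f_i(x_*)|+\gamma_i+|\Psi_*-z|\le8\delta^2+3e^3\le9\delta^2. \tag{3.11}$$

We now bound the second term of $\varphi$. By (3.10), $\|\nabla F(x_*)-J\|_F\le5\sqrt m\,\delta\le e$. So all singular values of $\nabla F(x_*)$ after the first $r$ are at most $2e$. By separation, they are at most $e^3$.

Setting these singular values to zero gives a matrix $\tilde J$ of rank at most $r$ with $\|\tilde J-\nabla F(x_*)\|_F\le\sqrt m\,e^3$. The matrix $E=\tilde J-J$ satisfies $\|E\|_F\le6\sqrt m\,\delta\le e/2$. In the singular vector bases of $J$,

$$\tilde J=\begin{pmatrix}\Sigma+E_{11}&E_{12}\\E_{21}&\tilde J_{22}\end{pmatrix},$$

where $\Sigma$ is the diagonal matrix of the $r$ singular values exceeding $e$. The leading block has an inverse of norm at most $2/e$. Since the rank is at most $r$, its Schur complement vanishes:

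$$\tilde J_{22}=E_{21}(\Sigma+E_{11})^{-1}E_{12}.$$

Consequently,

$$\|P\tilde JQ\|_F\le\frac2e\|E_{21}\|_F\|E_{12}\|_F\le\frac{\|E\|_F^2}{e}\le36\beta.$$

This bound is trivial when a block is empty. Also $\|J(w_*)-\tilde J\|_F\le2\sqrt m\,e^2\le\beta$, so $e\|PJ(w_*)Q\|_F\le37m\delta^2$. Together with (3.11), this gives $\varphi(w_*)\le40m\delta^2$.

Suppose that the corrector were rejected. Then $x_{k+1}=y$, and (3.6) and (3.2) would give $\|w_*\|\le2d(y)\le\delta$. Thus $w_*$ would be feasible in (2.3), and (2.4) would hold. This is a contradiction. $\square$

The equations imposed by the corrector need not determine a point, since $S$ need not be discrete. The next proof shows that, after a small adjustment, $\Psi$ can rise only very little along any displacement they leave free. Quadratic growth then forces the new iterate to be close to $S$.

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4,*

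$$\|x_{k+1}-x_*\|\le9200\,m^{3/2}\mu^{-2}e_k^2.$$

*Proof.* Write $P^\perp$ and $Q^\perp$ for the projectors complementary to $P$ and $Q$. The singular value decomposition gives $J^TP=QJ^T$. It also shows that $J^T$ maps the range of $P^\perp$ bijectively onto the range of $Q^\perp$, with an inverse $T$ of norm at most $1/e$.

Let $u=x_{k+1}-x_*=w_k-w_*$ and $v=Pu$. Lemma 3.4 and (2.4) give $\|J^Tu\|\le80m\delta^2$. Hence

$$\|u-v\|\le80\beta,\qquad\|v\|\le\|u\|\le3\delta. \tag{3.12}$$

We continue in three steps.

i) *Construction of a comparison point.* For $v'$ in the range of $P^\perp$ with $\|v'\|\le\|v\|$, define

$$R(v')=\int_0^1\nabla F\big(x_*+t(v+v')\big)\,dt-J.$$

The segment of integration lies within $10\delta$ of $y$, so $\|R(v')\|\le11\sqrt m\,\delta$ by (3.10). The continuous map

$$v'\mapsto-TQ^\perp R(v')^T(v+v')$$

takes values in the range of $P^\perp$, of norm at most $22\sqrt m\,(\delta/e)\|v\|$. By (3.7), this is at most $\|v\|$. Brouwer's theorem gives a fixed point $v'$, and

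$$\|v'\|\le22\sqrt m\,(\delta/e)\|v\|\le66\beta. \tag{3.13}$$

Set $x'=x_*+v+v'$ and $R=R(v')$. By (3.12) and (3.13),

$$\|x'-x_{k+1}\|\le146\beta. \tag{3.14}$$

We have $F(x')-F(x_*)=(J+R)^T(v+v')$. Since $Q^\perp J^Tv=0$, the fixed-point equation says that the $Q^\perp$ component of this vector is zero. Since $QJ^Tv'=0$ and $v=Pv$, it follows that

$$F(x')-F(x_*)=\big(P(J+R)Q\big)^Tv+QR^Tv'. \tag{3.15}$$

ii) *The value at the comparison point.* The convex function $w\mapsto\|PJ(w)Q\|_F$ is at most $40\beta$ at $w_*$ and at $w_k$. By (3.9) and (3.14), it is at most $186\sqrt m\,\beta$ at $x'-y$. The latter bound therefore holds on the segment from $w_*$ to $x'-y$.

The matrix $J+R$ is the mean of $\nabla F(y+w)$ over that segment. Thus (3.10) gives $\|P(J+R)Q\|\le187\sqrt m\,\beta$. From (3.13) and (3.15),

$$\|F(x')-F(x_*)\|\le187\sqrt m\,\beta\|v\|+242\,\beta\|v\|\le429\sqrt m\,\beta\|u\|.$$

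For $i\notin I_k$ we have $\gamma_i>2e$, so $f_i(x')\le\Psi_*-2e+6\delta<\Psi_*$. Hence

$$\Psi(x')\le\Psi_*+429\sqrt m\,\beta\|u\|.$$

iii) *Use of quadratic growth.* Put $a=429\sqrt m\,\beta/\mu$. By $A_2$, $d(x')\le\sqrt{a\|u\|}$. Using (3.6) and (3.14), we obtain

$$\|u\|\le2d_{k+1}\le2\sqrt{a\|u\|}+292\beta\le\tfrac12\|u\|+2a+292\beta.$$

Therefore $\|u\|\le4a+584\beta\le2300\sqrt m\,\beta/\mu$, which is the claim. $\square$

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume $A_1$–$A_3$, and let $\kappa=3\cdot10^4m^{3/2}\mu^{-2}$. The iterates of Algorithm 2.1 converge to a point $x_*\in S$, and the errors $t_k=\|x_k-x_*\|$ have the following properties.*

1) *$t_{k+1}\le12\mu^{-1/2}t_k^{3/2}$ for every $k$.*

2) *$t_{k+1}\le\kappa t_k^2$ for all but at most $10m$ values of $k$. In particular, the convergence is Q-quadratic.*

3) *For every $k$,*
$$t_k\le\varepsilon_0^{\,\max\{\frac12(3/2)^k,\ 2^{k-15m}\}}.$$

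*Proof.* Convergence and 1) follow from Lemma 3.2.

The inequality in 2) is trivial if $e_k=0$. By Lemma 3.3, it suffices to prove it at separated iterations. If (3.7) holds, it follows from Lemma 3.5 and $e_k\le1.5\,t_k$. If (3.7) fails, then $e_k>\mu/(1936m)$, so $\kappa d_k>1$. In that case

$$t_{k+1}\le2d_{k+1}\le d_k\le\kappa d_k^2\le\kappa t_k^2.$$

For 3), let $\tau_k=36d_k/\mu$. Then $\tau_{k+1}\le\tau_k^{3/2}$ by (3.4), while $\tau_0\le\varepsilon_0^{1/2}$ and $t_k\le\tau_k$. This gives the first exponent, which is the larger one when $k<15m$.

Next, (3.4) gives $d_{5m}\le\varepsilon_0^{3^m}$, and $A_3$ gives $2\kappa\le\varepsilon_0^{-m-1}$. Since $3^m\ge m+2$, we get $\kappa t_{5m}\le\varepsilon_0$. The sequence $\kappa t_k$ is nonincreasing. By 2), each term is at most the square of the preceding one, with at most $10m$ exceptions. Hence $t_k\le\kappa t_k\le\varepsilon_0^{2^{k-15m}}$ for $k\ge15m$. $\square$

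We now restore the constraints, using the additional variable $z$ as in [1]. Let $V(x)=\max\{0,h_1(x),\dots,h_p(x)\}$.

**Corollary 3.1.** *Let $\bar x$ be feasible for (1.1), and let all $f_i$ and $h_j$ have Lipschitz Hessians near $\bar x$. Let $\Psi_*=\Psi(\bar x)$, and let $S$ be the set of feasible points with this value. Suppose that, for some $c_0\ge0$ and $\mu_1>0$,*

$$\Psi(x)+c_0V(x)\ge\Psi_*+\mu_1\operatorname{dist}(x,S)^2\quad\text{near }\bar x. \tag{3.16}$$

*Define*

$$\Phi(x,z)=z+(c_0+2)\max_{i,j}\{0,\ f_i(x)-z,\ h_j(x)\}.$$

*Apply Algorithm 2.1 to a small enough positive multiple of $\Phi$, with $\mu$ and the radius of $\Omega$ small enough. From every start sufficiently close to $(\bar x,\Psi_*)$, it converges Q-quadratically to a point of $S\times\{\Psi_*\}$. Theorem 3.1 holds with $m+p+1$ in place of $m$.*

*Proof.* Let $U$ denote the maximum in the definition of $\Phi$. Then $z+U\ge\Psi(x)$ and $U\ge V(x)$. By (3.16),

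$$\Phi-\Psi_*\ge\mu_1\operatorname{dist}(x,S)^2+U.$$

Since $z-\Psi_*=\Phi-\Psi_*-(c_0+2)U$, we also have $|z-\Psi_*|\le(c_0+2)(\Phi-\Psi_*)$. Thus, near $(\bar x,\Psi_*)$, the function $\Phi$ grows quadratically away from $S\times\{\Psi_*\}$, and it equals $\Psi_*$ on that set. It is a maximum of $m+p+1$ functions with Lipschitz Hessians, so Theorem 3.1 applies after scaling. $\square$

Condition (3.16) holds if (1.2) holds at the feasible points near $\bar x$ and the distance to the feasible set is locally $O(V(x))$. To see this, compare $x$ with a nearest feasible point and use the Lipschitz continuity of $\Psi$.

**Corollary 3.2.** *Let $S=\{x:h(x)\le0\}$, and let $h$ have Lipschitz Hessians near $\bar x\in S$. Suppose that $\operatorname{dist}(x,S)\le c\sqrt{V(x)}$ near $\bar x$. Then Algorithm 2.1, applied to $V$ with scaling and parameters chosen as above, converges Q-quadratically to a point of $S$ from every start sufficiently close to $\bar x$.*

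*Proof.* The error bound is (1.2) for the function $V$, whose minimum is zero. $\square$

Equations are included in both corollaries, since each can be written as two inequalities.

**Remark 3.1.** Under $A_1$–$A_3$, even a modest reduction of the distance to $S$ is NP-hard. Take a satisfiable 3-SAT formula in $n$ variables and a small $\tau>0$. Use the functions $\pm((x^{(l)})^2-\tau^2)$. For each clause, add the function $-\tau(\tau+\ell_1+\ell_2+\ell_3)$, where its literals $\ell_j$ are written as $\pm x^{(l)}$. Then $\Psi_*=0$, and $S\subset\{\pm\tau\}^n$ is the set of satisfying assignments.

Let $\hat x$ be a nearest point of $\{\pm\tau\}^n$ to $x$, and let $\eta=\|x-\hat x\|_\infty$. We always have $\Psi(x)\ge\max\{\eta^2,\tau\eta\}$. If $\hat x\notin S$, then also $\Psi(x)\ge\tau(2\tau-3\eta)$, so $\Psi(x)\ge\tau^2/2$. Using $d(x)^2\le n\eta^2$ when $\hat x\in S$ and $d(x)^2\le n(\eta+2\tau)^2$ otherwise, we get $d(x)^2\le18n\Psi(x)$.

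After division by $3$, assumptions $A_1$–$A_3$ hold on the unit ball with $x_0=0$, $\mu=1/(54n)$, $\varepsilon_0=10^{-8}\mu^2$ and $\tau=\varepsilon_0/n$. Any point with $d(x)<d(x_0)/\sqrt n=\tau$ has the signs of a satisfying assignment.

## 4. Worst-Case Test Problems

In this section $\Omega$ is the unit ball, $x_0=0$ and $0<\varepsilon_0\le10^{-8}$. A *method* is any measurable rule that chooses $x_k\in\Omega$ from a random seed and from the values, gradients and Hessians of all $f_i$ at $x_0,\dots,x_{k-1}$. Its memory and arithmetic are unrestricted.

We hide the solution in a sequence of nested balls, so that one evaluation is unlikely to reveal more than one new ball. A change of size $\rho^3$ in the function values can be concealed in a ball of radius $\rho$. In our examples it moves the solution by about $\rho^{3/2}$ while unused functions remain, and by about $\rho^2$ afterwards.

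Fix $H\in\{0,1,\dots,\infty\}$. Put $\theta_j=3/2$ for $j<H$ and $\theta_j=2$ for $j\ge H$. With an absolute constant $0<\alpha\le1/16$ chosen below, define

$$\rho_0=\varepsilon_0,\qquad\sigma_j=\alpha2^{-j}\rho_j^{\theta_j},\qquad\rho_{j+1}=2^{-j-3}\sigma_j. \tag{4.1}$$

Given unit vectors $u_j$ and a sequence $\xi$ with $0\le\xi_j\le\sigma_j$, let

$$c_j=\sum_{l<j}\xi_lu_l,\qquad x_*=\lim_jc_j.$$

Let $B_j$ be the open ball of radius $\rho_j$ about $c_j$. Since $\sigma_{j+1}\le\rho_{j+1}\le\sigma_j/8$, both $x_*$ and $B_{j+1}$ lie within distance $2\sigma_j\le\rho_j/4$ of $c_j$.

**Definition 4.1 (Test Family).** A test family consists of fixed unit vectors $u_j$ and, for each $\xi$, quadratic functions $g_i^\xi$ with the following properties.

$T_1$. We have $\|\nabla g_i^\xi\|\le8$ on $\Omega$. The Hessian of $g_i^\xi$ is independent of $\xi$ and has norm at most $2$.

$T_2$. We have $\max_ig_i^\xi(x)\ge\max_ig_i^\xi(x_*)+\|x-x_*\|^2$ on $\Omega$.

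$T_3$. Let $g_i^j$ belong to the truncated sequence $(\xi_0,\dots,\xi_{j-1},0,0,\dots)$. Then $g_i^j\to g_i^\xi$ pointwise. The affine function $D_{ij}=g_i^{j+1}-g_i^j$ satisfies $|D_{ij}|\le3\alpha\rho_j^3$ on $B_j$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\chi_j(x)=\chi(\|x-c_j\|/\rho_j)$. The problem given to the method is defined by

$$f_i=\frac1{10}\Big(g_i^0+\sum_{j\ge0}\chi_jD_{ij}\Big). \tag{4.2}$$

**Lemma 4.1.** *There is an absolute choice of $\alpha$ such that, for every test family and every $\xi$, the functions (4.2) satisfy $A_1$ and $A_2$ with $S=\{x_*\}$ and $\mu=1/20$. Moreover, $\|x_*\|\le\varepsilon_0$. If $\nabla^2g_i^\xi=2I$, then $\nabla^2f_i\succeq I/10$.*

*Proof.* By $T_3$, $\|\nabla D_{ij}\|\le3\alpha\rho_j^2$. Hence the derivative of $\chi_jD_{ij}$ of order $l\le3$ has norm at most $C_0\alpha\rho_j^{3-l}$, where $C_0$ depends only on $\chi$. Choose $\alpha\le1/C_0$.

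Since $\sum_j\rho_j\le2\varepsilon_0$, the series in (4.2) converges uniformly together with its first two derivatives. Its gradient and Hessian have norm at most one.

The third derivative of the $j$th term is supported in the shell $\rho_j/2\le\|x-c_j\|\le\rho_j$. These shells are disjoint. Every partial sum therefore has a $1$-Lipschitz Hessian, and so does the limit. This proves $A_1$ and the statement on convexity.

By $T_3$,

$$g_i^\xi-10f_i=\sum_j(1-\chi_j)D_{ij}.$$

Let $t=\|x-x_*\|$. If $\chi_j(x)\ne1$, then $t\ge\rho_j/4$ and $\|x-c_j\|\le2t$. For such $j$,

$$|D_{ij}(x)|\le3\alpha\rho_j^2\big(\rho_j+\|x-c_j\|\big)\le72\alpha\rho_jt^2.$$

Summing gives $|g_i^\xi(x)-10f_i(x)|\le t^2/2$. Together with $T_2$, this proves $A_2$. Finally, $\|x_*\|\le\rho_0/4$. $\square$

**Lemma 4.2.** *There is an absolute constant $C_1$ with the following property. For every test family and every method, there is a $\xi$ such that, on problem (4.2), with probability at least $1/2$,*

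$$\|x_k-x_*\|\ge\varepsilon_0^{\,C_1\Theta_k}\quad\text{for all }k,\qquad\text{where }\Theta_k=\prod_{j<k}\theta_j.$$

*Proof.* Choose the $\xi_j$ independently, with $\xi_j$ uniform on

$$\{2^{-j-2}l\sigma_j:\ l=1,\dots,2^{j+2}\}.$$

These values have spacing $2\rho_{j+1}$. Given $\xi_0,\dots,\xi_{j-1}$, the $2^{j+2}$ possible balls $B_{j+1}$ are therefore disjoint.

Fix the seed of the method. Define a simulated run $\hat x_0,\hat x_1,\dots$ by answering the query at $\hat x_k$ with the series (4.2) cut off after the term $j=k$. This answer depends only on $\xi_0,\dots,\xi_k$. Hence $\hat x_k$ depends only on $\xi_0,\dots,\xi_{k-1}$, and

$$\Pr(\hat x_k\in B_{k+1})\le2^{-k-2}.$$

With probability at least $1/2$, none of these events occurs.

Outside $B_{k+1}$, the omitted terms and their derivatives vanish. When none of the events occurs, induction shows that the simulated run is the true run. In that case $\|x_k-x_*\|\ge\frac34\rho_{k+1}$ for all $k$. By Fubini's theorem, some fixed $\xi$ gives this conclusion with probability at least $1/2$ over the seed.

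It remains to estimate $a_j=\log_2(1/\rho_j)$. By (4.1),

$$a_{j+1}=\theta_ja_j+2j+3+\log_2(1/\alpha).$$

Divide by $\Theta_{j+1}\ge(3/2)^{j+1}$ and sum. This gives $a_j\le\Theta_j(a_0+C')$ with an absolute constant $C'$. Since $a_0\ge1$ and $\Theta_{k+1}\le2\Theta_k$, the lemma follows. $\square$

The next lemma supplies a piecewise linear function that grows at least quadratically and whose minimizer is very sensitive to its values.

For finite $j$ with $0\le j\le H$, let $\eta_j=\sum_{l<j}\xi_l$, and let $\eta=\sum_{l<H}\xi_l$. Put $\omega_j=2\sigma_j$ for $j<H$, and $\omega_H=0$ if $H$ is finite. Put $L_0=4$ and $L_j=16\sigma_{j-1}$ for $j\ge1$. Define

$$W^\xi(t)=\sup_jL_j\big(|t-\eta_j|-\omega_j\big).$$

For finite $H$, this is the maximum of the $2H+2$ affine pieces $\pm L_j(t-\eta_j)-L_j\omega_j$.

**Lemma 4.3.** *The function $W^\xi$ is $4$-Lipschitz, $W^\xi(\eta)=0$, and $W^\xi(t)\ge(t-\eta)^2$ on $[-1,1]$. For $l<H$, changing $\xi_l$ within $[0,\sigma_l]$ changes each affine piece by a constant of absolute value at most $\alpha\rho_l^3$.*

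*Proof.* All slopes are at most $4$ in absolute value. Since $|\eta-\eta_j|\le\omega_j$, we have $W^\xi(\eta)\le0$.

Let $a=|t-\eta|\in(0,2]$, and take the least $j$ with $a\ge4\omega_j$. If $j=0$, then $L_j\ge2a$ because $a\le2$. If $j\ge1$, the same inequality follows from $a<4\omega_{j-1}=L_j/2$. Hence

$$W^\xi(t)\ge L_j(a-2\omega_j)\ge L_ja/2\ge a^2.$$

Continuity now gives $W^\xi(\eta)=0$.

Finally, $\xi_l$ enters only the pieces with $j>l$. It changes them by at most $L_{l+1}\sigma_l=16\sigma_l^2\le\alpha\rho_l^3$. $\square$

**Theorem 4.1.** *Let $0<\mu\le1/20$ and $0<\varepsilon_0\le10^{-8}\mu^2$. There is an absolute constant $C_2$ such that the following statements hold for every method.*

1) *If $m,n\ge2$, there is a problem satisfying $A_1$–$A_3$, with $S=\{x_*\}$, on which, with probability at least $1/2$,*
$$\|x_k-x_*\|\ge\varepsilon_0^{\,C_2\max\{(3/2)^k,\ 2^{k-m/5}\}}\quad\text{for all }k.$$

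2) *If in addition $n\ge m/2$, the problem in 1) can be chosen with $\nabla^2f_i\succeq I/10$ for all $i$.*

3) *There is a semi-infinite problem in one variable, $\Psi(x)=\max_{t\in[-1,1]}f_t(x)$, satisfying $A_1$–$A_3$ with $S=\{x_*\}$, on which, with probability at least $1/2$,*
$$|x_k-x_*|\ge\varepsilon_0^{\,C_2(3/2)^k}\quad\text{for all }k.$$
*Here $f_t''\ge1/10$, and $f_t(x)$, $f_t'(x)$ and $f_t''(x)$ are continuous in $(x,t)$. Each evaluation returns these quantities for all $t$.*

*Proof.* In view of Lemmas 4.1 and 4.2, it suffices to exhibit test families.

For 1) and 2), take $H=\lfloor m/2\rfloor-1$. Then

$$\Theta_k=\max\{(3/2)^k,\ 2^k(3/4)^H\}\le2\max\{(3/2)^k,\ 2^{k-m/5}\}.$$

Let $\zeta=\sum_{j\ge H}\xi_j$. If a family has fewer than $m$ functions, we repeat one of them. In all three families below, $T_1$ and the pointwise convergence in $T_3$ are immediate from the formulas.

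For 1), let $u_j$ be the first coordinate vector for $j<H$ and the second for $j\ge H$. To each of the $2H+2$ affine pieces of $W^\xi(x^{(1)})$, add

$$(x^{(2)}-\zeta)^2+\sum_{l\ge3}(x^{(l)})^2.$$

Lemma 4.3 gives $T_2$, and it gives the bound in $T_3$ for $j<H$. For $j\ge H$ and $x\in B_j$,

$$|D_{ij}(x)|=\big|\xi_j^2-2\xi_ju_j^T(x-c_j)\big|\le3\sigma_j\rho_j\le3\alpha\rho_j^3. \tag{4.3}$$

For 2), note that $n\ge H+1$. Let $u_j$ be coordinate vector number $j+1$ for $j<H$, and number $n$ for $j\ge H$. Use the function

$$g(x)=\sum_{l<n}(x^{(l)})^2+(x^{(n)}-\zeta)^2$$

together with the $2H$ functions

$$g(x)\pm2^{j+2}\sigma_j(x^{(j+1)}-\xi_j),\qquad 0\le j<H.$$

All Hessians equal $2I$. The maximum of these functions is $g+M$, where

$$M(x)=\max_{j<H}2^{j+2}\sigma_j|x^{(j+1)}-\xi_j|,$$

with $M=0$ if $H=0$. We have $M(x_*)=0$ and

$$g(x)-g(x_*)-\|x-x_*\|^2=2\sum_{j<H}\xi_j(x^{(j+1)}-\xi_j)\ge-\sum_{j<H}2^{-j-1}M(x)\ge-M(x).$$

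This is $T_2$. For $j<H$ we have $|D_{ij}|\le2^{j+2}\sigma_j^2\le\alpha\rho_j^3$. For $j\ge H$, (4.3) applies again.

For 3), take $H=\infty$ and $u_j=1$, so that $x_*=\eta$ and $\Theta_k=(3/2)^k$. Put

$$g_t^\xi(x)=(x-t)^2-W^\xi(t),\qquad t\in[-1,1].$$

By Lemma 4.3, $\max_tg_t^\xi(\eta)=0$, while $g_\eta^\xi(x)=(x-\eta)^2$. This gives $T_2$. Each $D_{tj}$ is constant in $x$, continuous in $t$, and bounded by $\alpha\rho_j^3$, which gives $T_3$.

The proofs of Lemmas 4.1 and 4.2 do not use finiteness of the index set. The series (4.2) and its first two $x$-derivatives converge uniformly in $(x,t)$, so their sums are continuous. $\square$

Let $N(\varepsilon)$ be the least $k$ for which some method achieves $d(x_k)\le\varepsilon$, with probability greater than $1/2$, on every problem satisfying $A_1$–$A_3$ with the given $m,n,\mu,\varepsilon_0$.

**Corollary 4.1.** *If $m,n\ge2$, $0<\mu\le1/20$ and $0<\varepsilon\le\varepsilon_0\le10^{-8}\mu^2$, then (1.3) holds. The upper bound is achieved by a deterministic method.*

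*Proof.* By Theorem 3.1, $k$ evaluations suffice when $\frac12(3/2)^k\ge\Lambda$ or $2^{k-15m}\ge\Lambda$. By Theorem 4.1, they can suffice only when $C_2\max\{(3/2)^k,2^{k-m/5}\}\ge\Lambda$. Taking logarithms gives (1.3). $\square$

## 5. Concluding Remarks

For a finite mini-max problem with Lipschitz Hessians, quadratic growth is enough to make local quadratic convergence attainable, even when the solution set is singular. Degeneracy costs at most a fixed number of steps per function. In two or more variables, a cost proportional to $m$ cannot be avoided in the worst case. With infinitely many functions the delay can last forever, and the order $3/2$ cannot be exceeded.

Three questions are not settled here. The first is the exact coefficient of $m$ in (1.3). The second is the size of the delay for strongly convex problems when $n$ is much smaller than $m$. The third is the optimal rate when the Hessians are replaced by secant approximations, a direction proposed in [1]. The numerical constants above have not been optimized, and no claim is made about practical performance.
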